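# Convex Sets Are Projections of Lexicographical Systems of Rank Two

Claude

*Autonomous unpublished manuscript*

We prove that every convex subset of $\mathbb R^n$ is the projection of the solution set of a system, in general infinite, of weak lexicographical linear inequalities of rank two, with $n(n+1)/2+1$ auxiliary variables. For $n\ge3$, rank one does not suffice with any finite number of auxiliary variables. When the auxiliary variables are required to admit a continuous choice along the set, we determine the trade-off between variables and rank up to an additive constant: $d$ variables reduce the worst-case rank from $n$ to $\max\{2,n-\sqrt{2d}\}+O(1)$. Without this requirement we obtain a weaker lower bound: rank $m$ may need more than $n/(3m)-1$ variables.

*Keywords:* Convex sets, lexicographical separation, evenly convex sets, projections, auxiliary variables

*2020 Mathematics Subject Classification:* 52A20, 90C25, 54F45

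## 1. Introduction

The description of convex sets by linear inequalities underlies duality theory. Weak inequalities describe the closed convex sets, and strict ones describe the evenly convex sets of Fenchel [1]. To reach all convex subsets of $\mathbb R^n$ one has to compare vectors rather than numbers. Every such set is an intersection of semispaces [4], that is, the solution set of a system of strict lexicographical inequalities of rank $n$ [10]. Martínez-Legaz and Vicente-Pérez [11] identified the sets for which rank $m$ is enough, by means of a property $\mathcal O(m)$ for strict inequalities and a stronger property $\mathcal C(m)$ for weak ones. For $n\ge 2$, a semispace satisfies neither $\mathcal O(n-1)$ nor $\mathcal C(n)$.

In optimization, however, it is customary to allow auxiliary variables, and so to describe a set as the projection of a simpler one [2]. Projections of evenly convex sets were studied by Klee, Maluta and Zanco [8], and semidefinite descriptions of non-closed sets by Netzer [14]. Meyer [12] showed that every convex set can be generated from a half-line by affine images, affine preimages and arbitrary intersections. There, projections may occur inside the intersections, so the outcome is not a single system of inequalities.

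Our purpose is to find out how much of the hierarchies of [11] survives when one projection is allowed. We show that both collapse to their second level: *every convex set is the projection of a set with property $\mathcal C(2)$* (Theorem 3.3). The auxiliary variables can be given by a polynomial map which does not depend on the set. For $n\ge3$ the collapse stops there, since some convex sets are not projections of evenly convex sets (Theorem 3.5).

We then determine the cost of the collapse, assuming that the auxiliary variables can be chosen continuously along the set. For $2\le m\le n-3$, the number of variables needed to represent all convex subsets of $\mathbb R^n$ with rank $m$ lies between
$$\binom{n-m}{2}\qquad\text{and}\qquad\binom{n-m+3}{2}+1$$
(Corollary 3.10). Thus rank two costs $n^2/2+O(n)$ variables, and $d$ variables remove about $\sqrt{2d}$ levels. Without continuity we prove only a lower bound of order $n/m$, and the exact order remains open.

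Some ingredients are classical. The construction uses the quadratic change of variables of semidefinite programming and the correspondence between subspaces and faces of the positive semidefinite cone (see [15]). Lower bounds obtained by measuring a family of faces occur in the study of neighborly embeddings (see [6]) and of semidefinite lifts [9]. Placing prescribed convex sets over the points of a strictly convex curve is an idea from the construction of universal convex sets [3].

Section 2 collects the separation theorems and the topological facts that we need. Section 3 contains the construction, the lower bounds for arbitrary representations, and the sharp lower bound under continuity, in that order.

## 2. Preliminaries

We write $\mathbb N_p:=\{1,\dots,p\}$ and use subscripts for the components of a vector. The symbols $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{span}$ stand for closure, relative interior, affine hull and linear hull. The norm is Euclidean, and $\mathbb T$ is the unit circle of $\mathbb R^2$.

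For $x,y\in\mathbb R^m$, the relation $x<_Ly$ means that $y-x$ is nonzero and its first nonzero component is positive. The relation $x\le_Ly$ also allows equality. An inequality $Az<_Lb$ or $Az\le_Lb$ has *rank* $m$ if $A$ has $m$ rows and they are linearly independent.

### 2.1. Open and Closed Separation

**Theorem 2.1** ([10, Separation Theorem])**.** *If $C\subset\mathbb R^n$ is convex and $x_0\notin C$, there is a nonsingular $n\times n$ matrix $A$ such that $Ax<_LAx_0$ for all $x\in C$.*

Properties $\mathcal O(m)$ and $\mathcal C(m)$ are defined in [11] in terms of faces. We use them only through the following characterizations.

**Theorem 2.2** ([11, Theorems 3.4 and 3.9, Corollaries 3.5 and 3.10])**.** *Let $E\subset\mathbb R^N$ and $m\in\mathbb N_N$.*

(a) *$E$ is convex and satisfies $\mathcal O(m)$ if and only if, for every $e\notin E$, there is an $m\times N$ matrix $A$ of rank $m$ with $Az<_LAe$ for all $z\in E$. This holds if and only if $E$ is the solution set of a system of strict lexicographical inequalities of rank $m$.*

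(b) *$E$ is convex and satisfies $\mathcal C(m)$ if and only if, for every $e\notin E$, there are an $m\times N$ matrix $A$ of rank $m$ and $b\in\mathbb R^m$ with $Az\le_Lb<_LAe$ for all $z\in E$. This holds if and only if $E$ is the solution set of a system of weak lexicographical inequalities of rank $m$.*

In particular, $\mathcal C(m)$ implies $\mathcal O(m)$, and $\mathcal O(1)$ is even convexity. It will be convenient to drop the condition on the rank.

**Definition 2.3.** A point $e\in\mathbb R^N$ is *openly $m$-separated* from $S\subset\mathbb R^N$ if some affine map $u:\mathbb R^N\to\mathbb R^m$ satisfies $u(e)=0<_Lu(z)$ for all $z\in S$. It is *closedly $m$-separated* from $S$ if some such map satisfies $u(e)<_L0\le_Lu(z)$ for all $z\in S$.

Appending zero components shows that either kind of separation persists when $m$ increases. By Theorem 2.2, a set with property $\mathcal O(m)$ is openly $m$-separated from each outside point.

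**Lemma 2.4.** *Let $m\in\mathbb N_N$. If $e$ is closedly $m$-separated from $S$, then $u$ can be chosen with linear part of rank $m$.*

**Proof.** Discard the components of $u$ after the first one which is nonzero at $e$, and add a small positive constant to that one. Then $u(e)<_L0<_Lu(z)$ for all $z\in S$. Among the components which vanish at $e$, delete those which are linear combinations of earlier ones. This changes no lexicographical sign. We are left with $u_1,\dots,u_q$, where $q\le m$, $u_q(e)<0$, and $u_1,\dots,u_{q-1}$ vanish at $e$ and have independent linear parts.

If the linear part of $u_q$ depends on these, then $u_q$ is a negative constant on the common zero set of $u_1,\dots,u_{q-1}$. Hence $S$ misses this set, and we may replace $u_q$ by any affine function which is negative at $e$ and has an independent linear part. Since $u>_L0$ on $S$, we can finally append any $m-q$ components which raise the rank to $m$. □

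### 2.2. Dimension and Extension

**Theorem 2.5** ([5, Chapters II and IV, and Theorem VI 7])**.** *Let $X$ be an $a$-dimensional compact cube and $T:X\to\mathbb R^b$ a continuous map. If no fibre of $T$ contains a connected set with more than one point, and $T(X)$ has empty interior, then $a\le b-1$.*

Indeed, the fibres are zero-dimensional, so $T$ cannot lower topological dimension, and a subset of $\mathbb R^b$ with empty interior has dimension at most $b-1$.

**Theorem 2.6** ([7, Theorem 3.8])**.** *A continuous map from a subset $C$ of $\mathbb R^n$ to $\mathbb R^d$ extends continuously to a $G_\delta$ set containing $C$.*

## 3. Lexicographical Liftings

Throughout, $\pi:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ is the projection onto the first factor.

**Definition 3.1.** A *lifting* of $C\subset\mathbb R^n$ with $d$ *auxiliary variables* is a convex set $E\subset\mathbb R^n\times\mathbb R^d$ such that $\pi(E)=C$. It is *regular* if it contains the graph of a continuous map $\varphi:C\to\mathbb R^d$.

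By Michael's selection theorem [13, Theorem 3.1‴], a lifting is regular whenever $\pi:E\to C$ is an open map.

### 3.1. Closed Lexicographical Liftings

For $k\in\mathbb N_n$, consider the polynomial map
$$\varphi_k(x):=\Big((x_ix_j)_{1\le i\le j\le k},\ (x_1^2+\dots+x_k^2)^2\Big),$$
which has $\binom{k+1}2+1$ components.

**Theorem 3.2.** *Let $k\in\mathbb N_n$ and $m:=n-k+2$. Every convex set $C\subset\mathbb R^n$ has a lifting $E$ with $d:=\binom{k+1}2+1$ auxiliary variables which satisfies $\mathcal C(m)$ and contains the graph of $\varphi_k|_C$. If $C$ is bounded, $E$ can be taken bounded.*

**Proof.** Put $\Phi(x):=(x,\varphi_k(x))$. Let $E$ be the intersection of all the sets $\{z:u(z)\ge_L0\}$ which contain $\Phi(C)$, where $u:\mathbb R^{n+d}\to\mathbb R^m$ is affine. Then $E$ is convex, contains $\Phi(C)$, and is bounded if $C$ is. It satisfies $\mathcal C(m)$ by Lemma 2.4 and Theorem 2.2. It remains to prove that $e=(\bar x,y)\notin E$ whenever $\bar x\notin C$.

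Let $V$ be the space spanned by $1$ and the components of $\Phi$. These polynomials are linearly independent, so every $v\in V$ equals $u\circ\Phi$ for a unique affine function $u$. Set $\lambda(v):=u(e)$. Then $\lambda$ is linear, and $\lambda(v)=v(\bar x)$ when $v$ is affine. We need a list of at most $m$ elements of $V$ which is $\ge_L0$ at each point of $C$ and whose image under $\lambda$ is $<_L0$.

Let $Px:=(x_1,\dots,x_k)$, and let $\Lambda$ be the space of affine functions which depend only on $Px$ and vanish at $\bar x$. Then $q(\ell):=\lambda(\ell^2)$ is a quadratic form on $\Lambda$. If $q(\ell)<0$ for some $\ell$, the list $(\ell^2)$ will do. Assume therefore that $q$ is positive semidefinite. Let $v_0$ be the sum of the squares of the elements of a basis of its kernel, and let $M$ be the zero set of $v_0$. Then $v_0\ge0$ and $\lambda(v_0)=0$. Moreover, $M=P(M)\times\mathbb R^{n-k}$ is an affine manifold through $\bar x$, and
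$$q(\ell)>0\quad\text{for every }\ell\in\Lambda\text{ not identically zero on }M.\tag{1}$$

Let $\nu:=\dim M$. Applying Theorem 2.1 within $M$, we obtain affine functions $a_1,\dots,a_\nu$ which vanish at $\bar x$, form a coordinate system on $M$, and satisfy $(a_1,\dots,a_\nu)>_L0$ on $C\cap M$. Put $M_0:=M$ and $M_j:=\{x\in M:a_1(x)=\dots=a_j(x)=0\}$.

If $P(M)$ is a point, then $\nu=m-2$, and the list $(v_0,a_1,\dots,a_\nu,-1)$ has the required properties.

Otherwise, since $M_\nu=\{\bar x\}$, there is a least $j$ with $P(M_j)\ne P(M)$. From $P(M_{j-1})=P(M)$ we get
$$\nu-j+1\ge\dim P(M)=\nu-(n-k),$$
that is, $j\le m-1$. Choose $\ell\in\Lambda$ which vanishes on $M_j$ but not on all of $M_{j-1}$. As $M_j$ is a hyperplane of $M_{j-1}$, we may scale $\ell$ so that $\ell=a_j$ on $M_{j-1}$.

The function $g(x):=1+\|Px\|^4$ belongs to $V$, and $\ell^4\le Kg$ for some $K>0$. For $R>0$, put
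$$v:=R\ell+KR^{-2}g-\ell^2\in V.$$
Every $t\ge0$ satisfies $t^2\le Rt+R^{-2}t^4$, as one sees by distinguishing $t\le R$ from $t>R$. Hence $v\ge0$ wherever $\ell\ge0$, and in particular on $C\cap M_{j-1}$. On the other hand, by (1),
$$\lambda(v)=KR^{-2}\lambda(g)-q(\ell)<0$$
for large $R$. Thus $(v_0,a_1,\dots,a_{j-1},v)$, which has $j+1\le m$ entries, is the required list. □

When $k=n$, the first entry of the list singles out an affine manifold through $\bar x$, however deep it lies in the facial structure of $C$. The second entry comes from an ordinary linear inequality for the section of $C$ by that manifold. This case gives the collapse of both hierarchies.

**Theorem 3.3.** *Let $C\subset\mathbb R^n$. The following statements are equivalent:*

(i) *$C$ is convex.*

(ii) *$C$ has a lifting with property $\mathcal O(2)$.*

(iii) *$C$ has a regular lifting with property $\mathcal C(2)$ and $n(n+1)/2+1$ auxiliary variables.*

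**Proof.** (i) ⇒ (iii) is Theorem 3.2 with $k=n$. The implications (iii) ⇒ (ii) ⇒ (i) are immediate. □

**Corollary 3.4.** *A set $C\subset\mathbb R^n$ is convex if and only if*
$$C=\{x\in\mathbb R^n:\ \exists\,y\in\mathbb R^{n(n+1)/2+1}\text{ such that }A^sx+B^sy\le_Lb^s,\ \forall\,s\in S\}$$
*for some index set $S$, matrices $A^s,B^s$ with two rows, and vectors $b^s\in\mathbb R^2$.*

**Proof.** Combine Theorems 3.3 and 2.2, noting that every set of this form is convex. □

Applied to epigraphs, this shows that every convex function on $\mathbb R^n$, lower semicontinuous or not, is the optimal value function of a linear problem with finitely many variables and lexicographical constraints of rank two.

### 3.2. Open Lexicographical Liftings

We state our lower bounds for the weaker property $\mathcal O(m)$, so that they apply to both hierarchies. The first one makes no regularity assumption. It shows that rank one is out of reach, and that a fixed number of auxiliary variables leaves a rank of order $n$.

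**Theorem 3.5.** *For every $n\ge3$ there is a convex set $C\subset\mathbb R^n$ such that every lifting of $C$ with $d$ auxiliary variables and property $\mathcal O(m)$ satisfies*
$$m\ge2\qquad\text{and}\qquad m(d+1)>n/3.$$

**Proof.** Let $r:=\lfloor n/3\rfloor$, and let $\Delta$ be a countable dense subset of $\mathbb T$. Starting from $C_0:=\mathbb R^{n-3r}$, let $C_{j+1}$ consist of the triples $(p,t,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3r+3j}$ such that
$$\|p\|\le1,\qquad\text{and}\qquad p\in\Delta\ \Rightarrow\ (t=0\text{ and }z\in C_j).$$
These sets are convex, because the disc is strictly convex. Put $C:=C_r$. The first $3r$ coordinates of $\mathbb R^n$ form $r$ blocks of the type $(p,t)$.

Let $E$ be a lifting as in the statement. We choose $p_1,\dots,p_r\in\Delta$ inductively. Write $E_j$ for the set of points of $E$ whose first $j$ blocks are $(p_1,0),\dots,(p_j,0)$, with $E_0:=E$. Thus
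$$\pi(E_j)=\{(p_1,0,\dots,p_j,0)\}\times C_{r-j}.$$
Given $E_{j-1}$, select for each $p\in\mathbb T\setminus\Delta$ a point of $E_{j-1}$ whose $j$-th block is $(p,1)$. By Baire's theorem, the selected points are bounded on a set of values of $p$ which is dense in some arc. Take $p_j\in\Delta$ in that arc. Passing to a limit gives a point $c_j\in\operatorname{cl}E_{j-1}$ whose $j$-th block is $(p_j,1)$. Note that
$$\tfrac12(z+c_j)\notin E\qquad\text{for all }z\in E_j,\tag{2}$$
since the $j$-th block of this point is $(p_j,\frac12)$ and the earlier ones are those of $E_j$.

An affine function which is positive on $E$ is also positive at $\frac12(z+c_1)$ for $z\in E_1$. By (2), $E$ is not evenly convex, so $m\ge2$.

Now let $N_j$ be the space of all $y\in\mathbb R^d$ such that $(0,y)$ is parallel to $\operatorname{aff}E_j$. Since $N_0\supset\dots\supset N_r$, there are $a\le b$ with
$$N_a=\dots=N_b\qquad\text{and}\qquad(b-a+1)(d+1)\ge r+1>n/3.$$
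It suffices to prove that $m>b-a$. Suppose that $m\le b-a$. Take $z\in\operatorname{ri}E_b$, and let $u=(u_1,\dots,u_m)$ openly separate $\frac12(z+c_b)$ from $E$.

We claim that $u_i$ vanishes on $E_{a+i}$ for every $i\in\mathbb N_m$. Assume this for the smaller indices, and put $j:=a+i-1<b$. Then $u_1,\dots,u_{i-1}$ vanish on $E_j$, so $u_i\ge0$ on $\operatorname{cl}E_j$. This set contains $z$ and $c_b$. Hence $u_i(z)=0$, and therefore $u_i=0$ on $E_b$.

It follows that the linear part of $u_i$ annihilates $\{0\}\times N_b=\{0\}\times N_j$. So $u_i=v\circ\pi$ on $E_j$, for an affine function $v$ on $\operatorname{aff}\pi(E_j)$ which is nonnegative on $\pi(E_j)$. Let $p$ be the planar coordinate of block $j+1$. When $\|p\|<1$, all the later coordinates are unrestricted in $\pi(E_j)$. Thus $v$ depends only on $p$. It vanishes on $\pi(E_b)$, where $p=p_{j+1}$, and so $u_i=0$ on $E_{j+1}$. This proves the claim.

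Consequently $u=0$ on the nonempty set $E_{a+m}$, a contradiction. □

### 3.3. Regular Liftings

We first treat auxiliary variables which are prescribed before the convex set is chosen. Let $\Omega\subset\mathbb R^n$ be nonempty and open, let $\varphi:\Omega\to\mathbb R^d$ be continuous, and put
$$\Psi(x):=(1,x,\varphi(x))\in\mathbb R^{1+n+d}.$$
For $0\le r\le n$, identify $\mathbb R^r$ with $\mathbb R^r\times\{0\}\subset\mathbb R^n$, and let $B_r$ be its open unit ball. Thus $B_0=\{0\}$.

Let $\mathcal F$ be the set of affine bijections $f$ of $\mathbb R^n$ such that $f(\operatorname{cl}B_n)\subset\Omega$. It is open in the space of affine maps. For $f\in\mathcal F$ and $U\subset B_n$, write
$$W(f,U):=\operatorname{span}\Psi(f(U)).$$
For fixed $U$, the dimension of this space is a lower semicontinuous function of $f$. The next lemma provides a substitute for analyticity of $\varphi$.

**Lemma 3.6.** *There are a nonempty open set $\mathcal U\subset\mathcal F$, a dense subset $\mathcal G$ of $\mathcal U$ and integers $w_0,\dots,w_n$ such that, for $0\le r\le n$:*

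(a) *$\dim W(f,B_r)=w_r$ for all $f\in\mathcal U$;*

(b) *$W(f,U)=W(f,B_r)$ for all $f\in\mathcal G$ and all nonempty relatively open $U\subset B_r$.*

**Proof.** For a nonempty open $\mathcal V\subset\mathcal F$, let $w_r(\mathcal V):=\max_{f\in\mathcal V}\dim W(f,B_r)$. Choose $\mathcal V$ so that the vector $(w_n(\mathcal V),\dots,w_0(\mathcal V))$ is lexicographically least, and put $w_r:=w_r(\mathcal V)$.

Fix $r$ and a map $g(z)=c+\delta z$, where $c\in\mathbb Q^r$, $\delta$ is a positive rational and $\|c\|+\delta\le1$. Then $g(B_j)\subset B_j$ for all $j\ge r$. If $\mathcal V'\subset\mathcal V$ is nonempty and open, then $\mathcal V'g:=\{f\circ g:f\in\mathcal V'\}$ is open in $\mathcal F$, and $w_j(\mathcal V'g)\le w_j$ for $j\ge r$. By minimality, equality holds for all these $j$. Hence the set
$$\{f\in\mathcal V:\dim W(f,g(B_r))=w_r\}$$
is dense in $\mathcal V$. It is open by lower semicontinuity.

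Let $\mathcal U$ be the intersection of the $n+1$ such sets for which $g$ is the identity, and let $\mathcal G$ be the intersection of all of them. By Baire's theorem, $\mathcal G$ is dense in $\mathcal U$. Statement (a) is clear, and (b) holds because $U$ contains some $g(B_r)$. □

For $0\le r<n$, let $\mathcal A_r$ be the set of those $f\in\mathcal U$ for which there is $a\in\mathbb R^{1+n+d}$ such that the function $a^T\Psi\circ f$ is nonnegative on $B_{r+1}$, zero on $B_r$, and not identically zero on $B_{r+1}$. Such a function cuts out a hyperplane from both sides at once, which no affine function can do. The following proposition measures the cost of this ability.

**Proposition 3.7.** *The set $\mathcal A_r$ is closed in $\mathcal U$. If it has an interior point, then*
$$w_{r+1}\ge w_r+r+2.$$

**Proof.** By orthogonal projection and scaling, $a$ can be taken to be a unit vector of $W(f,B_{r+1})$. This space depends continuously on $f\in\mathcal U$, since by Lemma 3.6(a) a basis of the form $\Psi(f(z_1)),\dots,\Psi(f(z_{w_{r+1}}))$ remains a basis under small changes of $f$. Closedness follows by taking a convergent subsequence of the unit vectors.

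Now suppose that $\mathcal A_r$ has an interior point, and choose one, $f$, in $\mathcal G$. Write
$$\psi:=\Psi\circ f,\qquad W:=W(f,B_{r+1}),\qquad Q:=\tfrac12B_{r+1},\qquad w:=w_r.$$
By Lemma 3.6, there are $p_1,\dots,p_w\in\frac14B_r$ such that $\psi(p_1),\dots,\psi(p_w)$ are linearly independent. For an affine function $h$ on $\mathbb R^r$, let
$$g_h(z):=z+h(z_1,\dots,z_r)\,\mathbf e_{r+1},$$
where $\mathbf e_{r+1}$ is the $(r+1)$-th unit vector. In the $(r+1)$-dimensional space of these functions, take a compact cube $H$ centred at $0$, so small that for all $h\in H$:

- $f\circ g_h\in\mathcal A_r$;
- $g_h(\frac14B_r)\subset Q\subset g_h(B_{r+1})$;
- the vectors $\psi(g_h(p_i))$ are linearly independent, and hence form a basis of $W(f\circ g_h,B_r)$.

Let $a_h$ be a vector showing that $f\circ g_h\in\mathcal A_r$. Then $a_h^T\psi$ is nonnegative on $Q$ and zero on $g_h(B_r)$. The space $W(f\circ g_h,B_{r+1})$ contains $W(f,Q)=W$ and has the same dimension, so it equals $W$. Therefore $a_h$ is not orthogonal to $W$.

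Define a continuous map $T:H\times[1,2]^w\to W$ by
$$T(h,t):=\sum_{i=1}^wt_i\,\psi(g_h(p_i)).$$
Its values lie in the convex cone generated by $\psi(Q)$. As $a_h^TT(h,t)=0$, none of them is interior to this cone in $W$. So the image of $T$ has empty interior in $W$.

Suppose that a fibre of $T$ contains a connected set with more than one point. Since $T(h,\cdot)$ is injective, the projection $\Gamma$ of this set to $H$ is connected and contains two different functions $h_1,h_2$. We may assume that $h_1<h_2$ on a nonempty relatively open set $U\subset\frac14B_r$.

For $h\in\Gamma$, the common value of $T$ on the fibre is a positive combination of the vectors $\psi(g_h(p_i))$. The functional $a_{h_1}^T$ is nonnegative at these vectors and zero at the combination. It therefore vanishes at each of them, and so on $\psi(g_h(B_r))$. By connectedness, for $z\in U$ the values $h(z)$, $h\in\Gamma$, cover the interval $[h_1(z),h_2(z)]$. Hence $a_{h_1}^T\psi$ vanishes on
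$$\{z+\tau\mathbf e_{r+1}:z\in U,\ h_1(z)<\tau<h_2(z)\},$$
which is a nonempty open subset of $Q$. By Lemma 3.6(b), $a_{h_1}$ is orthogonal to $W$, a contradiction.

Theorem 2.5 now gives $(r+1)+w_r\le w_{r+1}-1$. □

**Theorem 3.8.** *Let $1\le m<n$ and $d<\binom{n-m+2}2$. Let $\Omega\subset\mathbb R^n$ be nonempty and open, and let $\varphi:\Omega\to\mathbb R^d$ be continuous. Then there are a convex set $S\subset\Omega$, a point $\bar x\in\Omega\setminus S$ and $y\in\mathbb R^d$ such that $(\bar x,y)$ is not openly $m$-separated from the graph of $\varphi|_S$. In particular, no lifting of $S$ with property $\mathcal O(m)$ contains this graph.*

**Proof.** Put $s:=n-m$, so that $1\le s\le n-1$. Clearly $w_0=1$ and $w_{s+1}\le s+2+d$. If each of $\mathcal A_0,\dots,\mathcal A_s$ had an interior point, Proposition 3.7 would give
$$s+2+d\ \ge\ 1+\sum_{r=0}^s(r+2)\ =\ \binom{s+2}2+s+2,$$
contrary to the hypothesis. Thus for some $r\le s$ the open set $\mathcal U\setminus\mathcal A_r$ is nonempty. Choose $f\in\mathcal G$ in it, and write $\psi:=\Psi\circ f$.

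We first show that, for $r\le j\le n$ and every vector $a$,
$$a^T\psi\ge0\text{ on }B_j\quad\text{and}\quad a^T\psi=0\text{ on }B_r\qquad\Longrightarrow\qquad a^T\psi=0\text{ on }B_j.\tag{3}$$
This is trivial for $j=r$. For $j>r$, let $g$ be an orthogonal map of $\mathbb R^n$, close to the identity, which fixes $\mathbb R^r$ pointwise and leaves $\mathbb R^j$ invariant. Then $f\circ g\in\mathcal U\setminus\mathcal A_r$ and $g(B_{r+1})\subset B_j$, so $a^T\psi=0$ on $g(B_{r+1})$. As $g$ varies, $g(\mathbf e_{r+1})$ takes all unit values in $\mathbb R^j\cap(\mathbb R^r)^\perp$ near $\mathbf e_{r+1}$. Hence the sets $g(B_{r+1})$ cover a nonempty open subset of $B_j$, and (3) follows from Lemma 3.6(b).

Define
$$S:=f\big(\{z\in B_n:(z_n,z_{n-1},\dots,z_1)>_L0\}\big),\qquad\bar x:=f(0).$$
Then $S$ is convex and $\bar x\notin S$. Take $p_1,\dots,p_w\in B_r$ whose images under $\psi$ span $W(f,B_r)$. Since $f$ is affine, the average of the vectors $\psi(\pm p_l)$ has the form
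$$\frac1{2w}\sum_{l=1}^w\big(\psi(p_l)+\psi(-p_l)\big)=(1,\bar x,y).\tag{4}$$

Suppose that $(\bar x,y)$ is openly $m$-separated from the graph of $\varphi|_S$. Then there are vectors $a_1,\dots,a_m$, orthogonal to $(1,\bar x,y)$, such that
$$(a_1^T\psi,\dots,a_m^T\psi)>_L0\quad\text{on }f^{-1}(S).\tag{5}$$
We prove by induction on $i\in\mathbb N_m$ that $a_i^T\psi=0$ on $B_{n-i}$. The functions with smaller index vanish on $B_{n-i+1}$. By (5), $a_i^T\psi\ge0$ on the half-ball $\{z\in B_{n-i+1}:z_{n-i+1}>0\}$, and by continuity also on $B_{n-i}$. This ball contains $B_r$, because $n-i\ge s\ge r$. It follows from (4) that $a_i^T\psi(p_l)=0$ for all $l$, so $a_i^T\psi=0$ on $B_r$. Now (3) gives $a_i^T\psi=0$ on $B_{n-i}$.

All $m$ functions therefore vanish on $B_s$. As $s\ge1$, this ball meets $f^{-1}(S)$, contradicting (5). □

Theorem 3.8 shows that $\varphi_k$ is optimal to within one level. For $k<n$, no continuous map with the same number of components can serve all convex sets with rank $n-k$, whereas $\varphi_k$ achieves rank $n-k+2$.

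The main result of this subsection allows the auxiliary variables to depend on the set, and to be defined and continuous only on it.

**Theorem 3.9.** *For every $n\ge4$ there is a bounded convex set $C\subset\mathbb R^n$ such that, for each $m\in\mathbb N_{n-3}$, every regular lifting of $C$ with property $\mathcal O(m)$ has at least $\binom{n-m}2$ auxiliary variables.*

**Proof.** Let $D$ and $\Omega$ be the open unit balls of $\mathbb R^2$ and $\mathbb R^{n-2}$. Consider the triples $(d,G,\varphi)$ in which $d\ge0$ is an integer, $G\subset\mathbb R^n$ is a $G_\delta$ set and $\varphi:G\to\mathbb R^d$ is continuous. There are continuum many of them, so we may list them as $(d_p,G_p,\varphi_p)$, $p\in\mathbb T$.

Suppose that $\{p\}\times\Omega\subset G_p$ and that $d_p<\binom{n-m}2$ for some $m\in\mathbb N_{n-3}$. Let $m_p$ be the largest such $m$. Apply Theorem 3.8 in $\mathbb R^{n-2}$ to $m_p$ and the map $\varphi_p(p,\cdot)$ on $\Omega$, obtaining $S_p$, $\bar x_p$ and $y_p$. For all other $p\in\mathbb T$, put $S_p:=\Omega$. The set
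$$C:=(D\times\Omega)\cup\bigcup_{p\in\mathbb T}\big(\{p\}\times S_p\big)$$
is bounded. It is convex because $\Omega$ and the sets $S_p\subset\Omega$ are convex and the disc is strictly convex.

Suppose that $E$ is a regular lifting of $C$ with property $\mathcal O(m)$ and $d<\binom{n-m}2$ auxiliary variables, where $m\in\mathbb N_{n-3}$. By Theorem 2.6, there is $p\in\mathbb T$ such that $d_p=d$, $C\subset G_p$, and $E$ contains the graph of $\varphi_p|_C$.

We must have $\{p\}\times\Omega\subset G_p$. Otherwise $S_p=\Omega$, which would give $\{p\}\times\Omega\subset C\subset G_p$. Hence $m_p$ is defined, and $m\le m_p$.

Since $(p,\bar x_p)\notin C$, the point $(p,\bar x_p,y_p)$ lies outside $E$ and is openly $m$-separated from it. Fixing the first two coordinates at $p$, we see that $(\bar x_p,y_p)$ is openly $m$-separated, and hence openly $m_p$-separated, from the graph of $\varphi_p(p,\cdot)|_{S_p}$. This contradicts the choice of $S_p$. □

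Let $\delta_{\mathcal O}(n,m)$ be the least $d$ such that every convex subset of $\mathbb R^n$ has a regular lifting with property $\mathcal O(m)$ and at most $d$ auxiliary variables. Define $\delta_{\mathcal C}(n,m)$ in the same way.

**Corollary 3.10.** *For $2\le m\le n-3$,*
$$\binom{n-m}2\le\delta_{\mathcal O}(n,m)\le\delta_{\mathcal C}(n,m)\le\binom{n-m+3}2+1.$$

**Proof.** Use Theorem 3.9, and Theorem 3.2 with $k=n-m+2$. □

Finally, let $\rho(n,d)$ be the least $m$ such that every convex subset of $\mathbb R^n$ has a regular lifting with property $\mathcal O(m)$ and at most $d$ auxiliary variables.

**Corollary 3.11.** *For $n\ge3$ and $d\ge1$,*
$$\max\big\{2,\ n-\lfloor\sqrt{2d}\rfloor-1\big\}\le\rho(n,d)\le\max\big\{2,\ n-\lfloor\sqrt{2d}\rfloor+3\big\}.$$

**Proof.** Put $t:=\lfloor\sqrt{2d}\rfloor\ge1$ and $\rho:=\rho(n,d)$. Theorem 3.5 gives $\rho\ge2$. If $\rho\ge n-2$, the lower bound is clear. Otherwise Theorem 3.9 gives $2d\ge(n-\rho)(n-\rho-1)\ge(n-\rho-1)^2$, so $t\ge n-\rho-1$.

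For the upper bound, let $m:=\max\{2,n-t+3\}$. If $m>n$, it suffices to note that $\rho\le n$ by Theorem 2.1. If $m\le n$, then $t\ge3$ and $n-m+3\le t$, whence
$$\binom{n-m+3}2+1\le\frac{t(t-1)}2+1\le\frac{t^2}2\le d.$$
Theorem 3.2 with $k=n-m+2$ gives $\rho\le m$. □
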